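# The Memory of an Information Manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic information manipulation game (DIMG) of Liu and Zhu, an information manipulator (IM) pays a total variation price to distort the observations of a Bayesian decision-maker (DM). We ask how much of the past the IM must remember. We consider finite games with a strictly positive kernel and a risk-neutral DM who breaks ties in a fixed order and whose actions do not affect the kernel. Her filter then forgets geometrically. With three hidden states, we construct games in which the IM can remove all but an arbitrarily small fraction of his $N$-stage cost, while an IM with $o(N)$ bits of memory saves only $o(N)$. With two hidden states, finite memory always approaches the optimal average cost. If each stage's distortion is capped as well as priced, finite memory can have no long-run value even with two hidden states.

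**Keywords:** information manipulation; partially observable Markov decision process; finite memory; filter stability; lower bounds.

## 1 Introduction

A decision-maker in a noisy environment can usually afford to forget. When the hidden state mixes quickly, old observations have little influence on her belief, and a short window supports nearly optimal decisions. One might expect the same of an opponent who manipulates her observations, since he acts on her only through that belief.

Liu and Zhu [1] model such an opponent as the upper level of a hierarchical game over a partially observable Markov decision process (POMDP). The IM redesigns the joint law of the observable and hidden states at each stage, while preserving the hidden marginal. Their Theorem 3 obtains an equilibrium from a backward recursion whose displayed arguments are the previous observation, hidden state and action. The recursion also involves the DM's policy, which depends on the whole history. Restoring that argument makes the recursion exact, but exponentially large. The question is whether some small summary of the history would do, at least approximately.

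In this paper, we answer the question for *passive games*: finite games with a strictly positive, action-independent kernel and a risk-neutral DM with a fixed tie-breaking order. The analysis has three parts.

First, with three hidden states, no summary of sublinear length need have any value. For every $\eta>0$, Theorem 1 gives a passive game in which truthful reporting costs the IM about $N$ over $N$ stages, and equilibrium manipulation costs at most $\eta N$. With $k$ bits of memory, where $\log N\le k\le N$, the best saving lies between $(1-\eta)k$ and $O(k\log(2N/k))$. The order $N$ cannot be increased, because the whole history takes $O(N)$ bits. The kernel is arbitrarily close to uniform and the DM's optimal policy is unique. A variant with six hidden states gives a linear memory lower bound for an IM who seeks to increase the DM's cost.

Second, three hidden states are necessary. Theorem 2 shows that finite-memory designs approach the optimal average cost in every passive game with two hidden states.

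Third, the hard stealth constraint suggested in [1, Section 5] changes this conclusion. Under that constraint, Theorem 3 gives a passive game with two hidden states in which unrestricted memory saves a linear amount, while each fixed amount of memory saves only a constant.

Section 2 reviews related work and Section 3 defines the model. Section 4 proves the first two results, and Section 5 treats the hard constraint. Section 6 concludes.

## 2 Related Works

For the DM's own problem, finite memory is well understood. Filter stability yields nearly optimal finite-window policies [2, 3]. Finite memory approximates the long-run value of every finite POMDP [4]. Strict positivity also makes the uniform value of zero-sum hidden stochastic games approximable by discretizing beliefs [5]. In those problems the expected stage cost is continuous in the belief. The IM's cost jumps where the DM changes her action.

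The closest result on an attacker's memory is due to Kraske et al. [6]. For a DM who uses a finite-state controller, they show that history-dependent observation perturbations can be replaced by perturbations depending on the controller's node. Theorem 1 shows that, against an exactly optimal Bayesian DM, no bounded-memory analogue holds even approximately. Planning against a Bayesian observer is also known to be PSPACE-hard [7]. Our lower bounds concern storage in a single fixed game and allow unlimited computation.

Rabin [8] showed that a threshold on a probabilistic automaton can define a nonregular language, whereas positive matrices with an isolated threshold give finite-window dependence. Nonregularity alone gives no lower bound for the IM. He chooses the input, so he may stay on inputs that are easy to track, and he needs only approximate optimality.

Our constructions use several known ideas. We embed linear maps in positive stochastic matrices following Turakainen [9]. Keeping an expanding affine recursion bounded is a form of the target discounted-sum problem [10], and our separation estimate is an elementary rational version of Garsia's [11]. The resulting obstruction resembles the data-rate bounds for stabilizing unstable systems [12]. In Section 5, digits are chosen by divisibility, as in rational base number systems [13].

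## 3 Manipulation Game with Limited Memory

### 3.1 Lower Level Decision Problem

As in [1], $X_n\in\mathcal X$ is observable, $Y_n\in\mathcal Y$ is hidden, and the DM chooses $A_n\in\mathcal A$ at cost $c(X_n,Y_n,A_n)$. The observation $X_0$ and the law of $Y_0$ are given.

**Definition 1.** (Passive Game.) A DIMG is *passive* if its spaces are finite, its kernel $Q(x',y'|x,y)$ is strictly positive and independent of the action, and the DM is risk-neutral, may use every action, and breaks ties in a fixed order.

In a passive game, the DM minimizes her posterior expected stage cost at every history, whatever her discount factor. Every observation sequence has positive nominal probability, so her posterior is always defined. To obtain the convex action sets of [1], one can replace $\mathcal A$ by its simplex and extend the costs linearly.

### 3.2 Upper Level Design Problem

At stages $n=1,\dots,N$, the IM chooses the law $P_n$ of $(X_n,Y_n)$ as a function of the past. Stagewise consistency requires
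$$P_n^Y=Q^Y(\cdot|X_{n-1},Y_{n-1}).$$
For a stage cost $r\ge0$, the cost of a design $\theta$ is
$$I_N(\theta)=\mathbb E\sum_{n=1}^N\big(r(X_n,Y_n,A_n)+\rho_n\big),\qquad \rho_n=\|P_n-Q(\cdot|X_{n-1},Y_{n-1})\|_1 .$$
This is the ex ante objective of [1] without discounting. We return to discounting after Theorem 1. The equilibrium cost is $I_N^*=\min_\theta I_N(\theta)$.

The *truthful* design uses $P_n=Q$. The IM *forces* $x$ by drawing $Y_n$ from $Q^Y$ and setting $X_n=x$. Forcing is consistent and has price at most $2$.

**Definition 2.** ($M$-State Design.) A design has $M$ states if it keeps a variable $Z_n\in\{1,\dots,M\}$, with $Z_0$ fixed, such that:

- $P_n$ depends only on $(n,X_{n-1},Y_{n-1},A_{n-1},Z_{n-1})$;
- $Z_n$ is a possibly randomized function of these arguments and $(X_n,Y_n)$.

Such a design stores $\log_2M$ bits. The clock, the latest states and the latest action are free, and the design may depend on $N$. Designs that use only the displayed arguments of the recursion in [1] have $M=1$.

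We call $(X_n,Y_n,Z_n)$ the *configuration*. It can be generated as a function of $n$, the previous configuration, $A_{n-1}$, and an independent uniform *seed* $\omega_n$. Let $\mathcal F_n=\sigma(Y_0,\omega_1,\dots,\omega_n)$. Logarithms are natural unless a base is shown.

## 4 Analysis of the Manipulator's Memory

### 4.1 Three Hidden States

A belief can converge rapidly to a point while its direction of approach evolves unstably. If the DM's decision regions meet at that point, her action depends on the direction. We build a game with this property.

Fix $\eta\in(0,1)$ and an integer $m\ge25/\eta^2$. Put $\lambda=1+1/m$ and $\gamma=\eta/10$. Let $\mathcal X=\{-1,1\}$, $\mathcal Y=\mathcal A=\{-1,0,1\}$ and $w(y)=3y^2-2$. Define
$$Q(x',y'|x,y)=\frac16\Big[1+\frac{3\gamma}2\,y'\Big(\lambda y+\frac{x'w(y)}m\Big)+\frac\gamma2\,w(y')w(y)\Big],\tag{1}$$
$$c(y,a)=3+|a|w(y)-ay,\qquad r(a)=\mathbf 1\{a\ne0\}.$$
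The prior on $(-1,0,1)$ is $(2/5,1/5,2/5)$.

The functions $1,y,w$ are orthogonal on $\mathcal Y$, with squared norms $3,2,6$. Hence (1) sums over $y'$ to $1/2$. Each entry is within $\gamma$ of $1/6$, so the game is passive.

Let $u_n$ and $v_n$ be the DM's posterior means of $Y_n$ and $w(Y_n)$. Together they determine her belief. Bayes' rule and orthogonality give
$$u_n=\gamma(\lambda u_{n-1}+X_nv_{n-1}/m),\qquad v_n=\gamma v_{n-1},$$
with $u_0=0$ and $v_0=2/5$. For either observation, this update contracts the maximum norm by a factor of at most $2\gamma$. However, the ratio $s_n=mu_n/v_n$ satisfies the unstable recursion
$$s_n=\lambda s_{n-1}+X_n,\qquad s_0=0.\tag{2}$$

Action $a$ has expected cost $3+|a|v_n-au_n$. Thus the DM chooses $0$ if $|s_n|<m$, and $\operatorname{sgn}s_n$ if $|s_n|>m$. Equality never occurs. This is clear for $n\le1$. For $n\ge2$, equality would make the noninteger rational $\lambda$ a root of a monic integer polynomial. Her optimal policy is therefore unique.

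Let $\tau=\inf\{n:|s_n|>m\}$. By (2), $s_n$ remains beyond the same endpoint after $\tau$. Consequently $A_n=0$ exactly when $n<\tau$, and $A_n=A_\tau$ afterwards.

The next lemma bounds the randomness that an IM can leave in the observations before $\tau$. Write
$$\xi_n=\min_{x=\pm1}P_n^X(x),\qquad K=\log(2MN),\qquad \Psi(M,N)=K\log(2+N/K).$$

**Lemma 1.** *There is a constant $C$, depending only on $m$, such that every $M$-state design satisfies*
$$\mathbb E\sum_{n\le\min(\tau,N)}\xi_n\le C\,\Psi(M,N).$$

**Proof.** Fix an integer $\kappa$ with $\lambda^\kappa\ge m$. Consider a block of stages $(i,j]$ of length $h=j-i$, and suppose that $j'=j+\kappa h\le N$.

Suppose that two observation sequences differ within the block and agree outside it. The difference between their values of $s_j$ is $2F(\lambda)$, where $F$ is a nonzero polynomial of degree less than $h$ with coefficients in $\{-1,0,1\}$. The number $F(\lambda)$ is a nonzero integer multiple of $m^{1-h}$. At stage $j'$, the difference therefore has magnitude at least
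$$2m^{1-h}\lambda^{\kappa h}\ge2m.$$
At most one of the two sequences has $\tau>j'$.

Now condition on $\mathcal F_i$ and on all seeds after stage $j$. From each of the $6M$ configurations at stage $j$, run the design to stage $j'$ with every action set to $0$. This gives at most $6M$ continuations, and on $\{\tau>j'\}$ the actual continuation is one of them. By the preceding paragraph, on this event the observation word in $(i,j]$ belongs to a list of at most $6M$ words. The list is determined by the conditioning, which leaves the seeds within the block independent and uniform.

For a fixed word, the conditional probability of matching its symbol at stage $n$ is at most $1-\xi_n\le e^{-\xi_n}$. The indicator of matching through stage $n$, multiplied by $\exp(\xi_{i+1}+\dots+\xi_n)$, is therefore a supermartingale. Markov's inequality and a sum over the list give
$$\mathbb P\Big(\tau>j',\ \sum_{n=i+1}^j\xi_n\ge z\Big)\le6Me^{-z}.\tag{3}$$

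Let $T=\min(\tau-1,N)$. Let $\Lambda$ be the largest sum of $\xi_n$ over a block with $j'\le T$, or $0$ if there is no such block. There are at most $N^2$ blocks, so (3) yields
$$\mathbb E\Lambda\le K':=1+\log(6MN^2).$$

We cover $(0,T]$ from left to right. While the remaining length $R$ is at least $(\kappa+1)K'$, remove a block of length $\lfloor R/(\kappa+1)\rfloor$. This block has $j'\le T$, and its length is at least $R/(2\kappa+2)$. At most $1+(2\kappa+2)\log^+(N/K')$ blocks are removed. Bounding $\xi_n$ by $1$ on the remaining stages and at $\tau$, we obtain
$$\mathbb E\sum_{n\le\min(\tau,N)}\xi_n\le K'\big(1+(2\kappa+2)\log^+(N/K')\big)+(\kappa+1)K'+1.$$
Since $K\le K'\le5K$, the lemma follows. ∎

**Theorem 1.** *In the game (1), the following hold for every $N\ge1$, with a constant $C$ depending only on $m$.*

*(a) For every integer $1\le k\le N$, some $2^k$-state design has $I_N(\theta)\le N-(1-\eta)k$. In particular, $I_N^*\le\eta N$.*

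*(b) Every $M$-state design has $I_N(\theta)\ge N-C\,\Psi(M,N)$. In particular, $\log M=o(N)$ implies $I_N(\theta)\ge N-o(N)$.*

**Proof.** For (a), call a stage a *correction* if the IM forces $X_n=-1$ when $s_{n-1}\ge0$, and $X_n=1$ otherwise. A correction has price $1$.

The IM corrects at each of the first $N-k$ stages. These observations are deterministic, need no memory, and keep $|s_n|\le1$. In the last $k$ stages he stores the observations. He corrects if $|s_{n-1}|\ge\sqrt m$ and is truthful otherwise.

A truthful stage leads to $|s_n|\le\sqrt m+2\le m/2$. A correction from $\sqrt m\le|s_{n-1}|\le m/2$ reduces $|s|$ by at least $1/2$. Hence the DM always chooses $0$. Since $(\lambda^2-1)m\le3$, each of the last $k$ stages satisfies
$$\mathbb E[s_n^2-s_{n-1}^2\mid\mathcal F_{n-1}]\le4-\sqrt m\,\mathbf 1\{\text{correction at }n\}.$$
Summing shows that the expected number of corrections in these stages is at most $(4k+1)/\sqrt m\le\eta k$.

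For (b), the observable marginal gives $\rho_n\ge1-2\xi_n$. Therefore
$$N-I_N(\theta)=\mathbb E\sum_{n=1}^N(\mathbf 1\{n<\tau\}-\rho_n)\le2\,\mathbb E\sum_{n\le\min(\tau,N)}\xi_n,$$
and Lemma 1 applies. ∎

A design based on the previous states and action thus saves $O(\log^2N)$, while an equilibrium design saves at least $(1-\eta)N$. Adding a window of length $o(N)$, or any belief approximation with $2^{o(N)}$ values, recovers a vanishing fraction of the difference.

The conclusion survives discounting. Part (b) implies that, for each $\delta>0$, the saving over the first $n$ stages is at most $\delta n+C_\delta\log(2M)$ for all $n$. For a discount factor $\alpha\le1$, summation by parts then bounds the discounted saving by $\delta H+C_\delta\log(2M)$, where $H=\sum_{n=1}^N\alpha^n$. The design in (a) with $k=N$ does not depend on $N$, so it saves at least $(1-\eta)H$. The number of bits needed is therefore at least linear in the effective horizon $H$.

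### 4.2 An Adversarial Manipulator

The DM loses little in the game above. We can attach a large loss to the same mechanism and let the IM maximize that loss, net of his price.

**Corollary 1.** *For every $\eta\in(0,1)$, there is a passive game with four observations, six hidden states, a unique optimal DM policy and $r=5-c$ such that, relative to the truthful design:*

*(a) some design raises the DM's undiscounted expected cost by $3N/2-O(1)$ and saves the IM at least $(1-\eta)N/2-O(1)$;*

*(b) every $M$-state design saves the IM at most $O(\Psi(M,N))$.*

**Proof.** Append a sign $X_n'$ to the observation and a sign $Y_n'$ to the hidden state in (1). Nominally, these signs are fair and independent of everything else. Add $\frac32x'y'\mathbf 1\{a=0\}$ to $c$. Then $1\le c\le5$. The added term has posterior mean zero, so the DM's policy is unchanged.

Under any design, stagewise consistency gives
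$$\mathbb E[Y_n|\mathcal F_{n-1}]=\gamma\lambda Y_{n-1},\qquad \mathbb E[w(Y_n)|\mathcal F_{n-1}]=\gamma w(Y_{n-1}).$$
The action is zero before the stopping time $\tau$ and constant from then on. Summing two geometric series shows that the original part of $c$ has expected total $3N+O(1)$, uniformly over designs. Up to $O(1)$, the IM's saving is therefore
$$\mathbb E\sum_{n=1}^N\Big(\tfrac32X_n'Y_n'\,\mathbf 1\{n\le\tau\}-\rho_n\Big).\tag{4}$$

For (a), use the design of Theorem 1(a) with $k=N$, and always set $X_n'=Y_n'$. The price is $3/2$ at a correction and $1$ otherwise. Thus (4) is at least $(1-\eta)N/2$.

For (b), let $\pi_n=P_n(X_n'=Y_n')$. Consider the event that $X_n'=Y_n'$ and $X_n$ takes its likelier value under $P_n$. It has nominal probability $1/4$ and designed probability at least $\pi_n-\xi_n$. Hence
$$\tfrac32(2\pi_n-1)-\rho_n\le\tfrac32(2\pi_n-1)-2\big(\pi_n-\xi_n-\tfrac14\big)\le2\xi_n.$$
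Since $\{n\le\tau\}\in\mathcal F_{n-1}$, the bound follows from (4) and Lemma 1, whose proof applies with $24M$ configurations. ∎

### 4.3 Two Hidden States

With two hidden states, a belief near a decision threshold is either below it, at it, or above it. The next result shows that finite memory can handle these possibilities.

**Theorem 2.** *In every passive game with $|\mathcal Y|=2$, the limit $\bar I=\lim_N I_N^*/N$ exists. For every $\eta>0$, there is a design with finitely many states, independent of $N$, such that $\limsup_N I_N(\theta)/N\le\bar I+\eta$.*

**Proof.** Define $\bar I$ as the lower limit. It suffices to construct the design, since convergence then follows.

Let $\ell_n$ be the DM's posterior log-odds. For $n\ge2$ we have $\ell_n=f_{X_{n-1}X_n}(\ell_{n-1})$, where each map has the form
$$f(\ell)=\log\frac{q_1e^\ell+q_2}{q_3e^\ell+q_4},\qquad q_1,\dots,q_4>0.$$
Each map is constant or strictly monotone, and they have a common Lipschitz constant $\vartheta<1$. Their ranges, and $\ell_1$, lie in an interval of finite length $D$. There is a finite set $\Gamma\subset\mathbb R$ such that $A_n$ is determined by $X_n$ and the sign vector
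$$S_n=S(\ell_n),\qquad S(\ell)=(\operatorname{sgn}(\ell-g))_{g\in\Gamma}.$$

*A stationary limit.* Put $W_n=(X_n,Y_n,S_n)$, and take optimal designs along horizons with $I_N^*/N\to\bar I$. Pad each play arbitrarily to a two-sided sequence, and shift it by a uniform time in $\{1,\dots,N\}$. The alphabet is finite, so a subsequence of these laws converges to a stationary law for $(W_n)_{n\in\mathbb Z}$.

Under this law, let $\bar P_n$ be the conditional law of $(X_n,Y_n)$ given $(W_i)_{i<n}$. Define $A_n$ from $(X_n,S_n)$, and put
$$R_n=r(X_n,Y_n,A_n)+\|\bar P_n-Q(\cdot|X_{n-1},Y_{n-1})\|_1.$$
We claim that
$$\bar P_n^Y=Q^Y(\cdot|X_{n-1},Y_{n-1}),\qquad \mathbb ER_n\le\bar I.\tag{5}$$
To see this, condition first on only the last $k$ values of $W$. Consistency is then a linear identity in the law of a finite block. The expected price is a continuous convex function of that law, and in an actual play it is at most $\mathbb E\rho_n$ by Jensen's inequality. Both assertions therefore pass to the averages and their limit. Martingale convergence as $k\to\infty$ gives (5).

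By contraction, the infinite observation past determines log-odds $\bar\ell_n$ satisfying the filter recursion. Every finite block of positive stationary probability occurs in an actual play. Applying this to blocks that extend far into the past gives, almost surely, the following property.

> **(S)** For all $n$, $k\ge0$ and $\delta>0$, some actual observation history ends in $X_n$ with log-odds $\ell$ within $\delta$ of $\bar\ell_n$, and the filter run from $\ell$ along $X_{n+1},\dots,X_{n+k}$ has sign vectors $S_n,\dots,S_{n+k}$.

In particular, $S_n=S(\bar\ell_n)$ whenever $\bar\ell_n\notin\Gamma$.

For each value $W^*$ and each $g\in\Gamma$, consider the event that $(W_n,\bar\ell_n)=(W^*,g)$ for infinitely many $n<0$. By Poincaré recurrence, it agrees almost surely with the event that this happens at least once, and with the event that it happens for infinitely many $n>0$. These events are shift invariant and are determined by the past at every stage. Conditioning on a cell of the finite partition they generate preserves stationarity, $\bar P_n$ and (S). Some cell also preserves the inequality in (5). After conditioning on that cell, one of two cases holds.

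*Case 1: $\bar\ell_n\notin\Gamma$ almost surely.* The probability that $\operatorname{dist}(\bar\ell_k,\Gamma)\le D\vartheta^k$ tends to zero. Hence, for each $L$, there is a pair $(x^*,y^*)$ such that
$$\mathbb E\Big[\sum_{k=1}^L\Big(R_k+\|r\|_\infty\mathbf 1\{\operatorname{dist}(\bar\ell_k,\Gamma)\le D\vartheta^k\}\Big)\Bigm|X_0=x^*,Y_0=y^*\Big]\le L\bar I+o(L).\tag{6}$$

The IM repeats the following cycle. He forces $x^*$ until the hidden state is $y^*$. By positivity, this takes $O(1)$ expected stages. He then generates $L$ pairs from the stationary law conditioned on $(X_0,Y_0)=(x^*,y^*)$, remembering only these pairs.

Each stage law is a conditional average of $\bar P_k$. It is therefore consistent and has no greater expected price. The actual log-odds are within $D\vartheta^k$ of $\bar\ell_k$, so the actual action agrees with the stationary one outside the event in (6). A cycle thus lasts at least $L$ stages and has expected cost at most $L\bar I+o(L)$. Taking $L$ large proves the claim.

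*Case 2: some $(W^*,g)$ with $g\in\Gamma$ recurs almost surely.* Write $W^*=(x^*,y^*,S^*)$. Let $G=\{(W_0,\bar\ell_0)=(W^*,g)\}$, and let $\tau$ be the first positive time of such a visit. Decomposing according to the last visit before time zero gives Kac's formulas:
$$\mathbb E[\tau|G]=\frac1{\mathbb P(G)},\qquad \mathbb E\Big[\sum_{k=1}^\tau R_k\Bigm|G\Big]=\frac{\mathbb ER_0}{\mathbb P(G)}\le\bar I\,\mathbb E[\tau|G].\tag{7}$$

Let $U_\delta=\{\ell:|\ell-g|<\delta,\ S(\ell)=S^*\}$. By (S), this set contains the log-odds of an actual history ending in $x^*$. For small $\delta$, it equals $(g-\delta,g)$, $\{g\}$ or $(g,g+\delta)$.

Fix a finite observation word. By continuity and monotonicity, all points of $U_\delta$ produce the same sign vectors along it once $\delta$ is small. By (S), these are the stationary sign vectors whenever the word occurs on $G$. Thus, on $G$, both $S_k$ and $\bar\ell_k$ are functions of $X_1,\dots,X_k$, and $\tau$ is a stopping time of the observations.

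Call a word $(X_1,\dots,X_\tau)$ of positive probability given $G$ a *loop*. The filter map of a loop is a contraction fixing $g$, and the loop ends with sign vector $S^*$. For any finite collection of loops and sufficiently small $\delta$, each loop therefore maps $U_\delta$ into itself and reproduces the stationary actions from every point of $U_\delta$.

Fix an integer $L$ and a loop $e$. Starting from $(x^*,y^*)$, the IM repeats this cycle:

1. Generate pairs from the stationary law given $G$, up to time $\min(\tau,L)$.
2. If $\tau>L$, force a shortest word that completes the observed prefix to a loop.
3. While the hidden state differs from $y^*$, force the loop $e$.

Only finitely many loops are used. The design therefore has finite memory, and a single $\delta$ serves all of them. To start, the IM forces a history ending in $x^*$ with log-odds in $U_\delta$, and performs step 3. This has finite expected cost and duration.

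As in Case 1, step 1 is consistent. By Jensen's inequality and (7), its expected cost is at most $\bar I\,\mathbb E[\tau|G]$. Step 2 has expected length at most $\mathbb E[(\tau-L)^+|G]$. Step 3 is needed only after step 2, so by positivity its expected length is $O(\mathbb P(\tau>L|G))$. Both quantities tend to zero as $L\to\infty$, and each forced stage costs at most $\|r\|_\infty+2$. The cycles are independent and identically distributed, with mean length tending to $\mathbb E[\tau|G]$. The renewal-reward theorem gives an average cost of at most $\bar I+o(1)$. ∎

## 5 Impacts of a Hard Stealth Constraint

The proof of Theorem 2 uses forcing to cut long excursions short. We now impose the hard constraint
$$d_{TV}\big(P_n,Q(\cdot|X_{n-1},Y_{n-1})\big)\le\varepsilon\quad\text{at every history},\tag{8}$$
that is, $\rho_n\le2\varepsilon$. The IM can then be unable to prevent a long burst of noise. In the next construction, losing track of one burst ends his influence permanently.

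**Theorem 3.** *For every $\varepsilon\in(0,1/6]$, there are a passive game with two hidden states and $r=\mathbf 1\{a\neq0\}$, and a constant $C$, such that for all $N\ge1$:*

*(a) some design satisfying (8) has $I_N(\theta)\le3\varepsilon N$;*

*(b) every $M$-state design satisfying (8) has $I_N(\theta)\ge N-(2M)^C$.*

**Proof.** Put $m=\lceil2/\varepsilon\rceil$ and $\zeta=\varepsilon/(4m+4)$, and choose a prime $p>2\cdot4^m$. Each observation $x$ has a nominal probability $\nu(x)$ and an affine map $\phi_x$:

| Observation $x$ | $\nu(x)$ | $\phi_x(t)$ |
|---|---|---|
| idle | $1-\varepsilon-2\zeta$ | $t/4$ |
| shock | $\varepsilon+\zeta$ | $(t+1)/4$ |
| repair $d$, for each integer $-p/2<d<p/2$ | $\zeta/p$ | $(4^mt+d)/p$ |

Every map sends $[-1,1]$ into $(-1,1)$. Take $\mathcal Y=\{-1,1\}$ with a uniform prior, and use the strictly positive kernel
$$Q(x',y'|x,y)=\nu(x')\,\frac{1+y'\phi_{x'}(y)}2.$$
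The DM's posterior mean satisfies $t_n=\phi_{X_n}(t_{n-1})$, with $t_0=0$. Let $\mathcal A=\{-1,0,1\}$ and $c(y,a)=1-ay$, with ties broken in favor of $0$. Then $A_n=\operatorname{sgn}t_n$, so $r$ vanishes exactly when $t_n=0$.

Call $t_n$ *intact* if $p$ does not divide its reduced denominator. If $t_n$ is not intact, no later value is intact, and zero is never reached again. If $t_n$ is intact, its denominator is a power of two, and exactly one repair keeps it intact. This *correct repair* produces a number with the same denominator as $4^mt_n$. If $4^mt_n$ is an integer, the result is an integer in $(-1,1)$, hence zero.

For (a), the IM draws a pair from $Q$ and keeps its hidden coordinate. He replaces every repair by the correct one. He also replaces a shock by the correct repair with probability $(\varepsilon-\zeta)/(\varepsilon+\zeta)$. This design is consistent and satisfies (8). The correct repair has probability $\varepsilon$, and a shock has probability $2\zeta$.

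Put $\Phi(0)=0$. For intact $t\ne0$, put $\Phi(t)=m+\min\{e\ge0:4^et\in\mathbb Z\}$. When $t\ne0$, an idle symbol or shock raises $\Phi$ by at most one, and the correct repair lowers it by at least $m$. The drift is then at most $1-\varepsilon m\le-1$. At zero, the drift is $2\zeta(m+1)=\varepsilon/2$. Summing over $N+1$ transitions gives
$$\sum_{n=1}^N\mathbb P(t_n\ne0)\le(N+1)\varepsilon/2\le\varepsilon N.$$
The total price is at most $2\varepsilon N$, which proves (a).

For (b), extend the design truthfully after stage $N$. Set
$$L=\lceil2\log_2(|\mathcal X|M)\rceil+1,\qquad k=\lceil(L+1)/m\rceil.$$
Since $m\ge12$ and $L\ge3$, we have $k\le L/2$.

Condition on $\mathcal F_i$, and suppose that $t_i=0$. Consider the $2^L$ *bursts* consisting of one shock followed by $L$ symbols from $\{\text{idle},\text{shock}\}$. By (8), each occurs next with probability at least $\zeta^{L+1}$. The posterior mean is positive throughout a burst. At stage $j=i+L+1$, different bursts give different values
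$$t_j=b/4^{L+1},\qquad b\text{ odd},\quad0<b<4^{L+1}.$$
Until $t$ returns to zero or ceases to be intact, an idle symbol or shock multiplies its denominator by four. A correct repair divides the denominator by at most $4^m$. A return to zero therefore requires at least $k$ repairs, all correct.

Condition also on all seeds after stage $j$. Before the $k$th repair, the DM's action is $\pm1$. It equals $1$ at stage $j$ and after each shock, and it is unchanged by an idle symbol. The observations through the $k$th repair are thus determined by the configuration at stage $j$ and the actions following the first $k-1$ repairs. There are at most $|\mathcal X|M2^k$ such continuations.

Along a continuation containing $h$ other symbols, two initial values with numerators $b$ and $b'$ end with difference
$$(b-b')\,4^{mk-h-L-1}p^{-k}.$$
If both remain intact, then $p^k$ divides $b-b'$. Since $p^k>4^{L+1}$, this forces $b=b'$. Hence at most $|\mathcal X|M2^k<2^L$ bursts permit a return to zero.

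For every value of the later seeds, some burst therefore rules out a return. The observations in $(i,j]$ are independent of those seeds given $\mathcal F_i$. It follows that
$$\mathbb P(i\text{ is the last stage with }t_i=0)\ge\zeta^{L+1}\,\mathbb P(t_i=0).$$
Summing over $i$ bounds the expected number of zeros by $\zeta^{-(L+1)}\le(2M)^C$, for a constant $C$ depending only on the game. Every other stage costs at least one. ∎

Without (8), Theorem 2 applies to this game. The need for unbounded memory is caused by the stealth constraint.

## 6 Concluding Remarks

Filter stability does not allow the upper level of a DIMG to be compressed. Among passive games, three hidden states can force the IM to store $\Omega(N)$ bits, while two hidden states always permit nearly optimal finite memory for the average cost. Under a hard stealth constraint, even two hidden states can defeat every finite memory.

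**Near indifference.** Our examples use special kernels and keep the DM extremely close to indifference. Theorem 3 also uses exact ties. Near indifference is necessary. If her best action beats every other by a fixed margin at all histories, geometric forgetting makes her action a function of a bounded observation window, as in [8]. The IM then faces a finite Markov decision process.

**Vulnerability assessment.** A search over finite-state attacks can miss a profitable manipulation. In Corollary 1, every fixed-memory attacker has nonpositive long-run profit per stage. An attacker with full recall earns a positive profit per stage and imposes a linear loss on the DM.

**Remaining questions.** The compactness argument in Theorem 2 gives no bound on the number of states and does not cover action-dependent kernels. We also do not know whether the logarithmic gap between the two parts of Theorem 1 can be closed.
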